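\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\generr}{\mathrm{GenErr}}
\newcommand{\opt}{\mathrm{GenErr}^{\star}}
\newcommand{\ksp}{\kappa_{\mathrm{sp}}}
\newcommand{\kall}{\kappa_{\mathrm{all}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\p}{\mathbb{P}}

\title{The Optimal Error of Agnostic Language Generation}
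\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In agnostic language generation, an algorithm sees i.i.d.\ strings from an unknown distribution and must output an unseen string from its support. It knows only that the support contains some language from a given collection. The error is known to decay exponentially for finite collections, but it may fail to vanish for countable ones. We ask how small the error can be made for a given countable collection. We bound it by one minus a fractional intersection number of the sparse subfamilies of the collection. The bound is exact for every collection of finite thickness, and for every countable collection it is the best bound that ignores finite changes to the languages. Every value in $[0,1]$ occurs, and arbitrarily small error need not imply vanishing error. For general collections, we characterize the optimal error through finite windows of positive and negative evidence. We also show that the collections admitting vanishing error form a set that is neither analytic nor coanalytic.
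\end{abstract}

\section{Introduction}

A learner who has seen finitely many sentences of a language may be asked to name the language, or merely to produce a new sentence from it. The first task, \textit{identification}, is impossible for many natural collections of languages \citep{gold,angluin}. The second, \textit{generation}, is possible for every countable collection \citep{km}, and with i.i.d.\ examples its error probability decays exponentially \citep{kmv}. In these generation results, a language is any infinite subset of a countable universe $U$ of strings, and the data comes from exactly one language in a known collection $\cC=\{L_1,L_2,\dots\}$.

Several works relax the last assumption in the online model. Some allow a restricted amount of noise in the examples while still requiring outputs from the target language \citep{rr,bpz,mvyz}, and another measures regret against the collection \citep{lrt-regret}. \citet{hp} propose a statistical model in which every string that the source can emit counts as valid. A possibly randomized algorithm $\cA$ receives a sample $\rS\sim\cD^n$ and incurs the error
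\[
\generr(\cA,\cD,n):=\p\big[\cA(\rS)\notin\supp(\cD)\setminus\rS\big].
\]
They show that some link between $\cD$ and $\cC$ is needed, and study the promise that $\supp(\cD)$ \textit{contains} a language from $\cC$. We call a set \textit{admissible} if it contains a language from $\cC$, and a distribution admissible if its support is.

For finite collections, \citet{hp} obtain an exponential rate on all admissible distributions. For countable collections, they also assume that there is a finite bound $i(\cC,\cD)$ such that every language not contained in the support leaves it within its first $i(\cC,\cD)$ strings. Later work on privacy keeps an assumption of this kind \citep{lhjg-privacy}. Without it, \citet[Theorem 3.4]{hp} exhibit one countable collection on which no deterministic algorithm can keep the limiting error below $1/2$.

This does not tell us which countable collections are tractable, or whether the number $1/2$ has any significance. We therefore treat the best achievable error as a parameter of the collection:
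\begin{align}\label{eq:opt}
\opt(\cC):=\inf_{\cA}\ \sup_{\cD\text{ admissible}}\ \limsup_{n\to\infty}\ \generr(\cA,\cD,n).
\end{align}
\textit{What property of the languages does this number measure, and which values can it take?}

The closest general result is due to \citet{lhjg}, who characterize deterministic online generation for arbitrary families by an assignment of finite positive witnesses. Their theorem applies to the family of all admissible sets, which is typically uncountable. However, it does not address error probabilities, and we will see that its condition is not necessary even for an exponential rate.

\subsection{Sparse intersections}

Suppose we hold a finite list of languages, one of which lies in the support. We can draw a random sublist with infinite intersection and output an unseen string from that intersection. Let $\kappa$ denote the largest probability with which such a draw can include each language on the list. This is the intersection number of \citet{kelley}, taken modulo finite sets.

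Our main observation is that the data always lets us find such a list, and that we can make the indices on it as far apart as we like. Call indices $j_1<j_2<\dots<j_t$ \textit{$f$-sparse} if $j_{\ell+1}>f(j_\ell)$ for all $\ell<t$. Define the \textit{sparse intersection number}
\[
\ksp(\cC):=\sup_f\ \inf_{J\text{ is $f$-sparse}}\ \kappa(J).
\]
Recall that a collection has \textit{finite thickness} if each string belongs to only finitely many of its languages, a condition that goes back to \citet{angluin}.

\begin{theorem}[Informal, see Theorems \ref{thm:upper} and \ref{thm:exact}]
Every countable collection satisfies $\opt(\cC)\le 1-\ksp(\cC)$. If $\cC$ has finite thickness, then
\[
\opt(\cC)=1-\ksp(\cC).
\]
In that case, the error can be made to vanish if and only if, for some $f$, every finite $f$-sparse subfamily has infinite intersection. It can then be made to vanish exponentially fast.
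\end{theorem}

Any countable collection acquires finite thickness when finitely many strings are deleted from each language. Hence, for \textit{every} countable collection, $1-\ksp(\cC)$ is exactly the best guarantee that is robust to finite changes in the languages (Corollary \ref{cor:finite-changes}).

For a concrete example, take all residue classes modulo primes. This collection contains arbitrarily large families of pairwise disjoint languages, and $i(\cC,\cD)$ can be infinite. Nevertheless, it admits an exponential rate, because a sparse subfamily uses each prime at most once. If the moduli are instead $kp$, for a fixed $k$ and all primes $p>k$, the optimal error is exactly $1-1/k$ (Corollary \ref{cor:residues}).

In probabilistic identification of functions, the power of a learner changes only at the success probabilities $1/k$, and any success probability above $1/2$ can be raised to one \citep{pitt}. Agnostic generation behaves differently on both counts.

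\begin{theorem}[Informal, see Theorem \ref{thm:values}]
Every number in $[0,1]$ is the optimal error of some countable collection. Moreover, there is a countable collection on which every positive limiting error is achievable, but no algorithm has vanishing error.
\end{theorem}

\subsection{General collections}

Without finite thickness, one missing string can rule out infinitely many languages, and an algorithm may beat the formula. We characterize the optimal error in this case too, although less explicitly.

\begin{theorem}[Informal, see Theorem \ref{thm:windows}]
For any countable collection, $\opt(\cC)$ is the infimum of all $\eps$ with the following property. Each admissible set can be given a finite window of strings so that, for every sample, one random unseen string lies with probability $1-\eps$ in each admissible set that agrees with the sample on its window.
\end{theorem}

General collections show behavior that finite thickness excludes. The error may vanish, but only arbitrarily slowly. It may also vanish exponentially fast although deterministic online generation is impossible (Theorem \ref{thm:separations}). Our last result explains why the general characterization does not take a more familiar form.

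\begin{theorem}[Informal, see Theorem \ref{thm:complexity}]
The set of countable collections that admit vanishing error is neither analytic nor coanalytic.
\end{theorem}

In particular, this set is described neither by a tell-tale condition like that of \citet{angluin}, nor by the absence of an infinite tree of the kind used by \citet{bhmvy}. In the realizable setting, the corresponding set consists of all countable collections.

\section{Agnostic generation via sparse intersections}
\label{sec:sparse}

We identify $U$ with $\bN=\{1,2,\dots\}$ and write $[m]=\{1,\dots,m\}$. A collection is a sequence $L_1,L_2,\dots$ of infinite subsets of $U$; for a finite collection, ignore the indices beyond its size. Finite thickness means that $\{j:u\in L_j\}$ is finite for every string $u$. Algorithms are arbitrary randomized maps from samples to strings, and we make no claims about computability.

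An algorithm is \textit{consistent} if $\generr(\cA,\cD,n)\to0$ for every admissible $\cD$. It \textit{attains $\eps$ at an exponential rate} if every admissible $\cD$ has constants $c,C>0$ with $\generr(\cA,\cD,n)\le\eps+ce^{-Cn}$ for all $n$. A family of sets is \textit{generatable in the limit} \citep{km} if some deterministic algorithm, given any enumeration of any member $K$, outputs an unseen string of $K$ at all but finitely many steps.

A finite set $I$ of indices is \textit{compatible} if $\bigcap_{i\in I}L_i$ is infinite. The empty intersection is $U$. For a nonempty finite set $J$ of indices, let
\begin{align}\label{eq:kappa}
\kappa(J):=\max_{\pi}\ \min_{j\in J}\ \p_{I\sim\pi}[j\in I],
\end{align}
where $\pi$ ranges over distributions on the compatible subsets of $J$. Note that $\kappa(J)=1$ exactly when $J$ is compatible. A \textit{spacing} is a nondecreasing function $f:\bN\to\bN$ with $f(j)\ge j$. With $J$ ranging over nonempty finite sets and $f$ over spacings, put
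\[
\kall(\cC):=\inf_J\kappa(J),\qquad
\kappa_f(\cC):=\inf_{J\text{ is $f$-sparse}}\kappa(J),\qquad
\ksp(\cC):=\sup_f\kappa_f(\cC).
\]

\subsection{Upper bound for all countable collections}

We score each language by its first unseen string. Scores of this kind are used by \citet[Theorem 3.10]{lrt} and by \citet{hp}. A language inside the support has a score that tends to infinity, while every other language has a bounded score. So within a fixed finite set of languages that includes one inside the support, the highest scorer is eventually safe. Within a growing set this fails, since ever later languages can take turns in the lead.

Algorithm \ref{alg:sparse} keeps several languages. It selects the highest scorer, discards all indices that are not far below the selected one, and repeats. The selected indices are sparse by construction. Moreover, a language $L_i$ inside the support can be discarded only in favor of a language that scores at least as high \textit{and} has index at most $f(i)$. The competition that matters therefore takes place in a fixed finite set, although the algorithm does not know which one.

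\begin{algorithm}[t]
\caption{Generation via Sparse Intersections}\label{alg:sparse}
\begin{algorithmic}[1]
\Require A sample $\rS$ of size $n$, a collection $\cC=\{L_1,L_2,\dots\}$, a spacing $f$
\State Set $r_j\gets\min(L_j\setminus\rS)$ for all $j\in[n]$
\State Set $W\gets[n]$ and $J\gets\emptyset$
\While{$W\ne\emptyset$}
\State Let $j$ be the smallest index in $W$ that maximizes $r_j$
\State Set $J\gets J\cup\{j\}$ and $W\gets\{i\in W: f(i)<j\}$
\EndWhile
\State Draw $I\subseteq J$ from a distribution attaining the maximum in \eqref{eq:kappa}
\State \Return the smallest string in $\big(\bigcap_{i\in I}L_i\big)\setminus\rS$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sparse Intersection Upper Bound]\label{thm:upper}
For every countable collection $\cC$ and every spacing $f$, Algorithm \ref{alg:sparse} attains $1-\kappa_f(\cC)$ at an exponential rate. Hence $\opt(\cC)\le1-\ksp(\cC)$.
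\end{theorem}

For a finite collection, a large enough $f$ makes the singletons the only sparse sets. This recovers Corollary 3.3 of \citet{hp}. All proofs for this section are in Appendix \ref{app:sparse}.

\subsection{Tightness under finite thickness}

\begin{theorem}[Optimal Error Under Finite Thickness]\label{thm:exact}
If $\cC$ has finite thickness, then $\opt(\cC)=1-\ksp(\cC)$. Furthermore, the following are equivalent:
\begin{enumerate}
\item[(a)] Some algorithm is consistent.
\item[(b)] For some spacing $f$, every $f$-sparse set is compatible.
\item[(c)] The family of admissible sets is generatable in the limit.
\item[(d)] Some deterministic algorithm attains $0$ at an exponential rate.
\end{enumerate}
\end{theorem}

For the lower bound, we build a distribution gradually, committing mass to some strings and banning others from the support. Fix an algorithm whose limiting error is below $b$, and a language $L$ with no banned string. After finitely many commitments, and finitely many bans outside $L$, the algorithm must become \textit{locked} on $L$. This means that, however we continue, its new outputs fall in $L$ with probability about $1-b$ or more. Otherwise we could keep banning its outputs while feeding it all of $L$.

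A lock on $L$ persists even if we later ban strings of $L$. By finite thickness, the bans so far affect only finitely many languages, so we can next lock any language of sufficiently large index, and then repeat. The algorithm ends up locked on all languages of a sparse set at once, and its own output yields a distribution $\pi$ for \eqref{eq:kappa}.

The argument adapts the locking sequences of \citet{bb} to randomized algorithms and i.i.d.\ data. Diagonalizations that withhold a generator's outputs appear in \citet{hkmv}, \citet{bpz} and \citet{hp}. What gives the exact constant here is holding many locks simultaneously.

The theorem yields two exact statements about arbitrary countable collections.

\begin{corollary}[Finite Changes]\label{cor:finite-changes}
Let $\cC=\{L_1,L_2,\dots\}$ be any countable collection.
\begin{enumerate}
\item[(i)] The maximum of $\opt(\{L_1\setminus F_1,L_2\setminus F_2,\dots\})$ over all choices of finite sets $F_j$ is $1-\ksp(\cC)$.
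\item[(ii)] Suppose the support is only promised to contain all but finitely many strings of some $L_j$. Then the optimal limiting error is $1-\kall(\cC)$, and it is attained at an exponential rate.
\end{enumerate}
\end{corollary}

In (i) the algorithm knows the exceptional strings, and in (ii) it does not. Part (i) also shows that $\ksp(\cC)$ does not depend on the order in which the languages are listed.

\begin{corollary}[Examples]\label{cor:residues}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $k\ge1$, and let $\cC$ consist of all residue classes modulo $kp$, for all primes $p>k$. Then $\opt(\cC)=1-1/k$, and this value is attained at an exponential rate.
\item[(ii)] If $\cC$ contains infinitely many pairwise disjoint languages, then $\opt(\cC)=1$.
\end{enumerate}
\end{corollary}

The case $k=1$ lies outside the condition of \citet{hp}. To see this, let the support consist of the even numbers and all products $ap$, where $p$ is an odd prime and $1\le a<p$. It contains the first $p-1$ multiples of each such $p$ but not $p^2$, so $i(\cC,\cD)=\infty$. Part (ii) applies to the infinite regular languages. It also applies to the collection in Theorem 3.4 of \citet{hp}, whose optimal error is thus $1$, even with randomization.

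\subsection{Every error occurs, and small error cannot be boosted}

\begin{theorem}[Range of the Optimal Error]\label{thm:values}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\eps\in[0,1]$, some collection of finite thickness has $\opt(\cC)=\eps$.
\item[(ii)] Some collection of finite thickness has $\opt(\cC)=0$ but admits no consistent algorithm.
\end{enumerate}
\end{theorem}

In the construction for (ii), the pair $L_1,L_k$ can always be extended to an incompatible set by adding $k$ languages of arbitrarily large index. Dropping a random one of these $k$ languages removes the conflict at a cost of $1/k$. By making $f(1)$ large, an algorithm avoids all the expensive conflicts. However, $f(1)$ must be finite, so some cheap conflicts always remain.

\section{Agnostic generation from general collections}
\label{sec:general}

We now drop finite thickness. The proofs for this section are in Appendix \ref{app:general}.

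\subsection{Characterization by finite windows}

A \textit{window assignment} gives each admissible set $K$ a number $w(K)\in\bN$. For a finite set $S\subseteq U$ and $n\in\bN$, call $K$ \textit{active at $(S,n)$} if
\[
w(K)\le n\qquad\text{and}\qquad S\cap[w(K)]=K\cap[w(K)].
\]
The assignment is \textit{$\eps$-good} if, for every $(S,n)$ and every $\delta>0$, there is a distribution $\mu$ on $U$ with
\[
\mu(K\setminus S)\ge1-\eps-\delta\qquad\text{for all $K$ active at $(S,n)$.}
\]

\begin{theorem}[Optimal Error of General Collections]\label{thm:windows}
For every countable collection $\cC$ and every $\eps\in[0,1]$, the following are equivalent:
\begin{enumerate}
\item[(a)] There is an $\eps$-good window assignment.
\item[(b)] Some algorithm attains $\eps$ at an exponential rate.
\item[(c)] There are an algorithm $\cA$ and a sequence $\beta_n\to\eps$ such that every admissible $\cD$ satisfies $\generr(\cA,\cD,n)\le\beta_n$ for all large $n$.
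\end{enumerate}
Consequently, $\opt(\cC)$ is the infimum of all $\eps$ for which an $\eps$-good window assignment exists.
\end{theorem}

The form of this condition is modeled on \citet{lhjg}. They give each $K$ a finite witness $T_K\subseteq K$, call $K$ active when $T_K\subseteq S\subseteq K$, and require the active sets to have infinite intersection. Besides allowing a positive error, our condition drops the requirement $S\subseteq K$. A set stays active even when the sample \textit{contradicts} it outside its window. This more demanding notion of activity is still necessary because adding strings to an admissible set keeps it admissible.

One consequence is a counterpart of Angluin's tell-tales made of strings \textit{outside} the support. Call a family of languages \textit{excludable for $K$} if some finite subset of $U\setminus K$ meets every language in the family.

\begin{corollary}[Negative Tell-Tales]\label{cor:negative}
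If $\opt(\cC)<1/2$, then for every admissible $K$, the family $\{L\in\cC:|L\cap K|<\infty\}$ is excludable for $K$.
\end{corollary}

\subsection{Separations without finite thickness}

The equivalences in Theorem \ref{thm:exact} fail for general countable collections.

\begin{theorem}[Separations]\label{thm:separations}
\leavevmode
\begin{enumerate}
\item[(i)] There is a countable collection for which some algorithm attains $0$ at an exponential rate, but whose admissible sets are not generatable in the limit.
\item[(ii)] There is a countable collection that admits a consistent algorithm, but requires arbitrarily slow rates. That is, for every algorithm $\cA$ and every $R(n)\to0$, some admissible $\cD$ has $\generr(\cA,\cD,n)>R(n)$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Both constructions include a language $\Lambda$ that is disjoint from all the others. Since $\Lambda\cup X$ is admissible for every $X$, the support may consist of $\Lambda$ together with any pointwise limit of the other languages. An algorithm cannot simply generate from $\Lambda$ on such a support, because every finite sample could also come from one of the other languages plus finitely many extra strings. In this way, a countable collection inherits the difficulties of its uncountable closure. In (i), the limits form the class with at most one missing string per block, which is a motivating example of \citet{lrt-regret}.

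\subsection{No analytic or coanalytic characterization}

We view a collection as a point of $(\{0,1\}^U)^{\bN}$ with the product topology. A set of collections is \textit{analytic} if it is the projection of a Borel set of pairs $(\cC,z)$ with $z\in\bN^{\bN}$. It is \textit{coanalytic} if its complement is analytic. Informally, an analytic condition asks that a countable certificate exist, and a coanalytic condition asks that no countable obstruction exist. The existence of tell-tales is Borel, and so it is both. The absence of an infinite Littlestone tree is coanalytic, and condition (b) of Theorem \ref{thm:exact} is analytic.

\begin{theorem}[Complexity of Agnostic Generation]\label{thm:complexity}
The set of countable collections that admit a consistent algorithm is neither analytic nor coanalytic. The same holds for the set of countable collections on which $0$ is attained at an exponential rate.
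\end{theorem}

We encode a tree into a collection in two ways. In the first, a spacing that makes all sparse sets compatible amounts to a bound on an infinite branch, so generation is possible exactly when a branch exists. In the second, an infinite branch produces a support that violates Corollary \ref{cor:negative}, and generation is possible exactly when no branch exists.

\section*{Conclusion}

We studied how much an algorithm gains from knowing that the support of its data contains a language from a countable collection. Up to finite changes in the languages, the answer is the sparse intersection number: the data lets the algorithm pass to a sparse subfamily, and the algorithm must then randomize over the members of that subfamily. When finite changes matter, window assignments still determine the optimal error, but no analytic or coanalytic condition describes when the error can vanish. It would be interesting to find explicit formulas for other natural classes, such as collections of finite VC dimension.

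\begin{thebibliography}{99}

\bibitem[Angluin(1980)]{angluin}
D.~Angluin. Inductive inference of formal languages from positive data. \textit{Information and Control}, 45(2):117--135, 1980.

\bibitem[Bai et~al.(2026)]{bpz}
Y.~Bai, D.~Panigrahi, and I.~Zhang. Language generation in the limit: Noise, loss, and feedback. In \textit{SODA}, 2026. arXiv:2507.15319.

\bibitem[Blum and Blum(1975)]{bb}
L.~Blum and M.~Blum. Toward a mathematical theory of inductive inference. \textit{Information and Control}, 28(2):125--155, 1975.

\bibitem[Bousquet et~al.(2021)]{bhmvy}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. In \textit{STOC}, 2021.

\bibitem[Gold(1967)]{gold}
E.~M. Gold. Language identification in the limit. \textit{Information and Control}, 10(5):447--474, 1967.

\bibitem[Hanneke et~al.(2025)]{hkmv}
S.~Hanneke, A.~Karbasi, A.~Mehrotra, and G.~Velegkas. On union-closedness of language generation. arXiv:2506.18642, 2025.

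\bibitem[H{\o}gsgaard and Pabbaraju(2026)]{hp}
M.~M. H{\o}gsgaard and C.~Pabbaraju. Agnostic language identification and generation. arXiv:2601.23258, 2026.

\bibitem[Kalavasis et~al.(2025)]{kmv}
A.~Kalavasis, A.~Mehrotra, and G.~Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. In \textit{STOC}, 2025.

\bibitem[Kechris(1995)]{kechris}
A.~S. Kechris. \textit{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Kelley(1959)]{kelley}
J.~L. Kelley. Measures on Boolean algebras. \textit{Pacific Journal of Mathematics}, 9(4):1165--1177, 1959.

\bibitem[Kleinberg and Mullainathan(2024)]{km}
J.~Kleinberg and S.~Mullainathan. Language generation in the limit. In \textit{NeurIPS}, 2024. arXiv:2404.06757.

\bibitem[J.~Li et~al.(2025)]{lrt}
J.~Li, V.~Raman, and A.~Tewari. Generation through the lens of learning theory. In \textit{COLT}, 2025. arXiv:2410.13714.

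\bibitem[J.~Li et~al.(2026)]{lrt-regret}
J.~Li, V.~Raman, and A.~Tewari. No-regret language generation. arXiv:2610.23641, 2026.

\bibitem[X.~Li et~al.(2026a)]{lhjg-privacy}
X.~Li, A.~Han, J.~Jiang, and J.~Gao. On the price of privacy for language identification and generation. arXiv:2604.07238, 2026a.

\bibitem[X.~Li et~al.(2026b)]{lhjg}
X.~Li, A.~Han, J.~Jiang, and J.~Gao. Characterizing language generation in the limit: Finite witnesses and a separation-width hierarchy. arXiv:2609.10525, 2026b.

\bibitem[Mehrotra et~al.(2025)]{mvyz}
A.~Mehrotra, G.~Velegkas, X.~Yu, and F.~Zhou. Language generation with infinite contamination. arXiv:2511.07417, 2025.

\bibitem[Pitt(1989)]{pitt}
L.~Pitt. Probabilistic inductive inference. \textit{Journal of the ACM}, 36(2):383--433, 1989.

\bibitem[Raman and Raman(2025)]{rr}
A.~Raman and V.~Raman. Generation from noisy examples. In \textit{ICML}, 2025.

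\end{thebibliography}

\appendix

\section{Proofs for statements in Section \ref{sec:sparse}}
\label{app:sparse}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
After an index $j$ is selected, every index $i$ that remains in $W$ satisfies $i\le f(i)<j$. So the loop terminates, and $J$ is nonempty and $f$-sparse.

Let $K=\supp(\cD)$, and fix $i$ with $L_i\subseteq K$. Choose $M$ so large that every $L_j\not\subseteq K$ with $j\le f(i)$ contains a string of $[M]\setminus K$. This is possible because there are finitely many such $j$. Suppose that
\begin{align}\label{eq:good-sample}
n\ge i\qquad\text{and}\qquad L_i\cap[M]\subseteq\rS\subseteq K.
\end{align}
Then $r_i>M$. Let $j$ be the index selected in the iteration in which $i$ leaves $W$. Since $i$ was in $W$ at the start of that iteration, $r_j\ge r_i>M$, and hence $L_j\cap[M]\subseteq\rS\subseteq K$. Since $i$ leaves $W$, we have $j\le f(i)$. The choice of $M$ now gives $L_j\subseteq K$.

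With probability at least $\kappa(J)\ge\kappa_f(\cC)$ we have $j\in I$, in which case the output lies in $L_j\setminus\rS\subseteq K\setminus\rS$. A union bound therefore gives, for $n\ge i$,
\[
\generr(\cA,\cD,n)\le1-\kappa_f(\cC)+\sum_{u\in L_i\cap[M]}(1-\cD(u))^n.
\]
The sum is finite, and each $\cD(u)$ in it is positive, so it decays exponentially.
\end{proof}

For the lower bounds we need some terminology. A \textit{state} is a pair $\sigma=(q,B)$. Here $q:U\to[0,1]$ is finitely supported and has total mass less than $1$, and $B$ is a finite set of \textit{banned} strings on which $q$ vanishes. The \textit{slack} of $\sigma$ is $\gamma(\sigma)=1-\sum_uq(u)>0$. A distribution $\cD$ \textit{completes} $\sigma$ if $\cD\ge q$ pointwise and $\cD(B)=0$. A state $(q',B')$ \textit{extends} $\sigma$ if $q'\ge q$ and $B'\supseteq B$. In that case, each completion of $(q',B')$ also completes $\sigma$.

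If $T$ is finite and disjoint from $B$, \textit{feeding} $T$ means extending $\sigma$ by adding mass $\gamma(\sigma)/(2|T|)$ to each string of $T$. Feeding the empty set changes nothing. Every state has a finitely supported completion, obtained by putting the slack on one unbanned string.

Fix an algorithm $\cA$ and a sequence $\beta=(\beta_n)$. We say that $\sigma$ \textit{locks $K$ at level $\beta$} if every finitely supported completion $\cD$ of $\sigma$ and every $n\ge1/\gamma(\sigma)$ satisfy
\[
\p_{\rS\sim\cD^n}\big[\cA(\rS)\notin(K\cup\supp(\cD))\setminus\rS\big]\le\beta_n.
\]
Such probabilities include the randomness of $\cA$. A finitely supported $\cD$ is not admissible, but $\cA$ is still defined on its samples. Extending a state removes completions and does not increase the slack, so \textit{locks are preserved under extension}.

Let $\cD$ be a finitely supported completion of $\sigma$. Let $\mu_n$ be the law of $\cA(\rS)$ for $\rS\sim\cD^n$, and let $\delta_n=\p[\supp(\cD)\not\subseteq\rS]$, so that $\delta_n\to0$. When $\rS$ covers $\supp(\cD)$, we have $(K\cup\supp(\cD))\setminus\rS=K\setminus\supp(\cD)$. Hence, if $\sigma$ locks $K$ at level $\beta$, then
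\begin{align}\label{eq:readoff}
\mu_n\big(K\setminus\supp(\cD)\big)\ge1-\beta_n-\delta_n\qquad\text{for all }n\ge1/\gamma(\sigma).
\end{align}
Neither $\mu_n$ nor $\delta_n$ depends on $K$ or on $\beta$.

\begin{lemma}[Locking]\label{lem:lock}
Suppose that every admissible $\cD$ satisfies $\generr(\cA,\cD,n)\le\beta_n$ for all large $n$. Let $\sigma_0=(q_0,B_0)$ be a state. For every $X\subseteq U\setminus B_0$, there is a sequence of states $\sigma_0,\sigma_1(X),\sigma_2(X),\dots$, each extending the previous one, such that:
\begin{enumerate}
\item[(i)] $\sigma_m(X)$ depends on $X$ only through $X\cap[m]$, and its banned set is disjoint from $X$.
\item[(ii)] If $X$ is admissible, then some $\sigma_m(X)$ locks $X$ at level $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\sigma_{m-1}=(q,B)$ has been defined. A \textit{refutation at stage $m$} is a pair $(\cD,n)$, where $\cD$ is a finitely supported completion of $\sigma_{m-1}$ and $n\ge1/\gamma(\sigma_{m-1})$, such that
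\begin{align}\label{eq:refutation}
\p_{\rS\sim\cD^n}\big[\cA(\rS)\in\rS\cup B'\big]>\beta_n,\qquad\text{where }B'=[m]\setminus(X\cup\supp(\cD)).
\end{align}
If there is no refutation, set $\sigma_m=\sigma_{m-1}$. Otherwise choose one, and choose $\eta\in(0,1/2]$ so that the two sides of \eqref{eq:refutation} differ by more than $n\eta$. We make these choices as a function of $m$ and $X\cap[m]$ alone. Let $\sigma_m$ be the result of feeding $X\cap[m]$ to
\[
\big((1-\eta)\cD+\eta q,\ B\cup B'\big).
\]
The displayed pair is a state, because its first component has support $\supp(\cD)$, which avoids $B\cup B'$, and its slack is $\eta\,\gamma(\sigma_{m-1})>0$. It extends $\sigma_{m-1}$ because $\cD\ge q$. Its banned set avoids $X$ by induction, so the feeding is allowed. This proves (i).

Every completion $\cD'$ of this new state satisfies $\cD'\ge(1-\eta)\cD$. So $\cD'$ is within total variation distance $\eta$ of $\cD$, and $(\cD')^n$ is within $n\eta$ of $\cD^n$. The inequality in \eqref{eq:refutation} therefore holds for $\cD'$, with the same set $B'$. Since $\cD'(B')=0$, we conclude that
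\begin{align}\label{eq:forced}
\generr(\cA,\cD',n)>\beta_n\qquad\text{for every completion $\cD'$ of $\sigma_m$.}
\end{align}

Now let $X$ be admissible, and suppose that infinitely many stages have a refutation. Each such stage at least halves the slack. So the first components of the states increase to a probability distribution $\cD_\infty$, which completes every $\sigma_m$. Its support contains $X$, because $X\cap[m]$ is fed for infinitely many $m$. Thus $\cD_\infty$ is admissible. The sample sizes of the refutations tend to infinity, since $n\ge1/\gamma(\sigma_{m-1})$. Hence \eqref{eq:forced}, applied to $\cD_\infty$, contradicts the hypothesis.

So from some stage on there are no refutations, and the state is a fixed $\sigma$. If $\sigma$ did not lock $X$, some finitely supported completion $\cD$ and some $n\ge1/\gamma(\sigma)$ would satisfy
\[
\p_{\rS\sim\cD^n}\big[\cA(\rS)\in\rS\cup\big(U\setminus(X\cup\supp(\cD))\big)\big]>\beta_n.
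\]
By continuity of measure, $(\cD,n)$ would then be a refutation at every large stage. This contradiction proves (ii).
\end{proof}

\begin{lemma}[Locking a Sparse Set]\label{lem:chain}
Let $\cC$ have finite thickness. Let $b_1,b_2,\dots$ be numbers such that, for each $\ell$ and each admissible $\cD$, we have $\generr(\cA,\cD,n)\le b_\ell$ for all large $n$. Then there is a spacing $f$ with the following property. For every $f$-sparse set $J=\{j_1<\dots<j_t\}$, some distribution $\pi$ on the compatible subsets of $J$ satisfies
\[
\p_{I\sim\pi}[j_\ell\in I]\ge1-b_\ell\qquad\text{for all }\ell\in[t].
\]
\end{lemma}

\begin{proof}
We recursively declare certain finite sets $J$ to be \textit{legal}, and give each a state $\sigma_J=(q_J,B_J)$. The empty set is legal, with $\sigma_\emptyset=(0,\emptyset)$. If $J$ is legal, $j$ exceeds all its elements, and $L_j\cap B_J=\emptyset$, then $J'=J\cup\{j\}$ is legal. We obtain $\sigma_{J'}$ from $\sigma_J$ in two steps.
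\begin{enumerate}
\item By Lemma \ref{lem:lock} with $X=L_j$, extend $\sigma_J$ to a state that locks $L_j$ at the constant level $b_{|J'|}$ and bans no string of $L_j$.
\item Feed $\bigcap_{i\in I}L_i$ for every incompatible $I\subseteq J'$ with $j\in I$. These finitely many sets are finite and lie in $L_j$, so this is allowed.
\end{enumerate}

Let $f(k)$ be the maximum of $k$ and all indices $j$ such that $L_j$ meets $B_J$ for some legal $J\subseteq[k]$. Only finitely many banned strings are involved, so $f(k)$ is finite by finite thickness. The function $f$ is a spacing. Every $f$-sparse set is legal, by induction on its size: if $J=\{j_1<\dots<j_\ell\}$ is legal and $j_{\ell+1}>f(j_\ell)$, then $L_{j_{\ell+1}}\cap B_J=\emptyset$.

Fix an $f$-sparse $J=\{j_1<\dots<j_t\}$. Since locks are preserved, $\sigma_J$ locks each $L_{j_\ell}$ at level $b_\ell$. Let $\cD$ be a finitely supported completion of $\sigma_J$. Put $I(u)=\{j\in J:u\in L_j\}$ for $u\notin\supp(\cD)$, and $I(u)=\emptyset$ for $u\in\supp(\cD)$. Every $I(u)$ is compatible. Indeed, if it were not, then $u$ would have been fed when $\max I(u)$ was added, and so would lie in $\supp(\cD)$.

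Let $\pi_n$ be the law of $I(u)$ for $u\sim\mu_n$. By \eqref{eq:readoff}, for all large $n$,
\[
\p_{I\sim\pi_n}[j_\ell\in I]=\mu_n\big(L_{j_\ell}\setminus\supp(\cD)\big)\ge1-b_\ell-\delta_n.
\]
The $\pi_n$ are distributions on one finite set, so they have a limit point $\pi$, which has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $b>\opt(\cC)$. Some algorithm has limiting error less than $b$ on every admissible distribution. Lemma \ref{lem:chain} with $b_\ell=b$ then gives a spacing $f$ with $\kappa_f(\cC)\ge1-b$. Hence $\opt(\cC)\ge1-\ksp(\cC)$, and Theorem \ref{thm:upper} gives equality.

(a)$\Rightarrow$(b). Apply Lemma \ref{lem:chain} to a consistent algorithm with $b_\ell=2^{-\ell-1}$. For each $f$-sparse $J$, a union bound shows that $I\sim\pi$ equals $J$ with probability at least $1/2$. So $J$ is compatible.

(b)$\Rightarrow$(c). Under (b), Algorithm \ref{alg:sparse} always takes $I=J$, so it is deterministic. Run it on the first $n$ strings of an enumeration of an admissible $K$. Condition \eqref{eq:good-sample} holds for all large $n$, and the proof of Theorem \ref{thm:upper} shows that the output is then an unseen string of $K$.

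(c)$\Rightarrow$(d). We use Theorem 3.1 of \citet{lhjg}. It implies that, if a family is generatable in the limit, then there are a map $g$ from finite sets to strings and a finite $T_K\subseteq K$ for each member $K$, such that $g(S)\in K\setminus S$ for all finite $S$ with $T_K\subseteq S\subseteq K$. For $K=\supp(\cD)$, the error of $g$ is at most $\sum_{u\in T_K}(1-\cD(u))^n$.

(d)$\Rightarrow$(a) is immediate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite-changes}]
(i) Finite deletions do not change which index sets are compatible, so they preserve $\ksp$. Theorem \ref{thm:upper} gives the upper bound for every choice of the $F_j$. For $F_j=[j]$ the resulting collection has finite thickness, and Theorem \ref{thm:exact} gives equality.

(ii) The promise says exactly that the support is admissible for the collection $\cC'$ of all sets $L_j\setminus[k]$, indexed by the pairs $(j,k)$ with $j\le k$ and listed in any order. This collection has finite thickness, since $u\in L_j\setminus[k]$ implies $j\le k<u$.

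A finite set of pairs is compatible for $\cC'$ exactly when its projection to the first coordinate is compatible for $\cC$. Taking images and preimages under the projection shows that a set of pairs has the same value of $\kappa$ as its projection. Each $j$ occurs in infinitely many pairs, so for any spacing $f$, every finite $J$ is the projection of an $f$-sparse set. Thus $\kappa_f(\cC')=\kall(\cC)$ for every $f$. Theorems \ref{thm:upper} and \ref{thm:exact} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:residues}]
Passing to a subcollection can only decrease $\opt$, since fewer distributions remain admissible.

(i) Each prime contributes finitely many classes. So there is a spacing $f$ for which the classes in any $f$-sparse set $J$ have distinct primes. Choose a residue $a$ modulo $k$ uniformly, and let $I\subseteq J$ consist of the classes whose elements are congruent to $a$ modulo $k$. By the Chinese remainder theorem, $I$ is compatible. Hence $\kappa_f(\cC)\ge1/k$, and Theorem \ref{thm:upper} gives the upper bound.

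For the lower bound, keep only the classes $-a\bmod kp$ with $a\in[k]$. Their smallest elements are at least $k(p-1)$, so this subcollection has finite thickness. For every spacing, some sparse set consists of one class for each $a\in[k]$. These $k$ classes are pairwise disjoint, so their value of $\kappa$ is $1/k$. Now apply Theorem \ref{thm:exact}.

(ii) An infinite subcollection of pairwise disjoint languages has finite thickness and satisfies $\kappa(J)=1/|J|$. Every spacing has arbitrarily large sparse sets, so $\ksp=0$ for this subcollection. Apply Theorem \ref{thm:exact} again.
\end{proof}

Any pattern of compatibility can be realized with finite thickness. Let $\cF$ be a family of finite subsets of $\bN$ that contains all singletons and is closed under taking subsets. Identify $U$ with the set of pairs $(I,r)$, where $I\subseteq\bN$ is finite and $r\in\bN$. Let $\cC_\cF$ consist of the languages
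\begin{align}\label{eq:realize}
L_j=\{(I,r): j\in I,\ I\in\cF,\ r\in\bN\}.
\end{align}
Each $L_j$ is infinite, and $(I,r)$ lies in at most $|I|$ languages. The compatible sets of $\cC_\cF$ are exactly the members of $\cF$.

\begin{proof}[Proof of Theorem \ref{thm:values}]
(i) Partition $\bN$ into sets $G_1,G_2,\dots$ with $|G_k|=k$, and let $a_k=\max\{1,\lceil(1-\eps)k\rceil\}$. Let $\cF$ consist of the finite sets $I$ with $|I\cap G_k|\le a_k$ for every $k$. Averaging over the elements of $G_k$ gives $\kappa(G_k)\le a_k/k$. Conversely, given $J$, choose a uniformly random $a_k$-element subset of each $G_k$, and let $I$ be the intersection of their union with $J$. This shows that $\kappa(J)\ge\inf_ka_k/k$. Hence $\kall(\cC_\cF)=\inf_ka_k/k=1-\eps$. The collection $\cC'$ built from $\cC_\cF$ in the proof of Corollary \ref{cor:finite-changes}(ii) has finite thickness and optimal error $\eps$.

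(ii) Give each index $j\ge2$ a color $(k,a)$, where $k\ge2$ and $a\in[k]$, so that every color is used infinitely often. Exclude a finite set $I$ from $\cF$ exactly when, for some $k\ge2$, it contains the index $1$, the index $k$, and indices of all the colors $(k,1),\dots,(k,k)$. Then $\cF$ contains all singletons and is closed under subsets. We consider $\cC_\cF$.

Given a spacing $f$, start with the index $1$ and an index $k>f(1)$. Then append indices of colors $(k,1),\dots,(k,k)$, each large enough to keep the set $f$-sparse. The resulting set is incompatible. By Theorem \ref{thm:exact}, no algorithm is consistent.

On the other hand, fix $N\in\bN$, let $f(j)=\max\{j,N\}$, and let $J$ be $f$-sparse. If $1\notin J$, then $J$ is compatible. If $1\in J$, then every other $k\in J$ exceeds $N$. For each such $k$, choose $a\in[k]$ uniformly and mark all indices of color $(k,a)$. The unmarked indices in $J$ form a compatible set. Each index has at most one color, so it is marked with probability at most $1/N$. Thus $\kappa_f(\cC_\cF)\ge1-1/N$. As $N$ is arbitrary, Theorem \ref{thm:upper} gives $\opt(\cC_\cF)=0$.
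\end{proof}

\section{Proofs for statements in Section \ref{sec:general}}
\label{app:general}

\begin{proof}[Proof of Theorem \ref{thm:windows}]
(a)$\Rightarrow$(b). Given a sample of size $n$ whose set of strings is $S$, draw the output from a distribution $\mu$ provided for $(S,n)$ and $\delta=e^{-n}$. The set $K=\supp(\cD)$ is active as soon as $n\ge w(K)$ and $K\cap[w(K)]\subseteq S$, because $S\subseteq K$. So for $n\ge w(K)$, the error is at most
\[
\eps+e^{-n}+\sum_{u\in K\cap[w(K)]}(1-\cD(u))^n.
\]

(b)$\Rightarrow$(c). Take $\beta_n=\eps+1/n$.

(c)$\Rightarrow$(a). Apply Lemma \ref{lem:lock} with $\sigma_0=(0,\emptyset)$. For each admissible $K$, choose $w(K)$ so that $\sigma_{w(K)}(K)$ locks $K$ at level $\beta$. Fix $(S,n)$ and $\delta>0$. If $K$ is active at $(S,n)$, then $\sigma_n(S)$ extends $\sigma_{w(K)}(S)$, which equals $\sigma_{w(K)}(K)$ by part (i) of the lemma. So the single state $\sigma_n(S)$ locks every active $K$.

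This state bans no string of $S$. Feed $S$ to it, and let $\cD$ be a finitely supported completion of the resulting state $\sigma$. Then $S\subseteq\supp(\cD)$. Choose $N\ge1/\gamma(\sigma)$ with $\beta_N+\delta_N\le\eps+\delta$. By \eqref{eq:readoff}, $\mu_N(K\setminus S)\ge1-\eps-\delta$ for every active $K$.

For the last claim, (b) implies $\opt(\cC)\le\eps$. Conversely, if $\eps>\opt(\cC)$ or $\eps=1$, then (c) holds with $\beta_n=\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:negative}]
Take an $\eps$-good window assignment with $\eps<1/2$, and let $B=[w(K)]\setminus K$. Suppose some $L\in\cC$ is disjoint from $B$ and has $L\cap K$ finite. The set $K'=L\cup(K\cap[w(K)])$ is admissible, agrees with $K$ on $[w(K)]$, and has finite intersection with $K$. Choose $n\ge\max\{w(K),w(K')\}$ with $K\cap K'\subseteq[n]$, and let $S=K'\cap[n]$. Both $K$ and $K'$ are active at $(S,n)$, yet $K\setminus S$ and $K'\setminus S$ are disjoint. No distribution gives both of them mass greater than $1/2$, which contradicts $\eps$-goodness.
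\end{proof}

The remaining algorithms use the \textit{leader}, defined as the first language among $L_1,\dots,L_n$ that maximizes $\min(L_j\setminus\rS)$.

\begin{lemma}\label{lem:leader}
Let $\cD$ be admissible, and fix a subfamily of $\cC$ that is excludable for $K=\supp(\cD)$. The probability that the leader belongs to this subfamily decays exponentially in $n$.
\end{lemma}

\begin{proof}
Choose $M$ so that $[M]\setminus K$ meets every language in the subfamily, and fix $L_i\subseteq K$. Each language in the subfamily has score at most $M$. If $n\ge i$ and $L_i\cap[M]\subseteq\rS$, the leader has score greater than $M$. The latter inclusion fails with probability at most $\sum_{u\in L_i\cap[M]}(1-\cD(u))^n$.
\end{proof}

We will use two simple facts. A single language not contained in $K$ is excludable for $K$, and a finite union of excludable families is excludable. For sequences, $t\preceq s$ means that $t$ is a prefix of $s$, and $t\prec s$ that it is a proper prefix. We write $x|k$ for the prefix of $x$ of length $k$.

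\begin{proof}[Proof of Theorem \ref{thm:separations}(i)]
Partition $U$ into an infinite set $\Lambda$ and blocks $V_1,V_2,\dots$ with $|V_k|=2^k$, and put $V=\bigcup_kV_k$. Let $\cC$ consist of $\Lambda$ and all sets $V\setminus F$, where $F\subseteq V$ is finite and has at most one string in each block.

\textit{An exponential rate.} If the leader is $\Lambda$, output an unseen string of $\Lambda$. Otherwise, output a uniformly random string from the first block $V_k$ with $k\ge n$ that is disjoint from the sample. Let $K=\supp(\cD)$. If $\Lambda\not\subseteq K$, then $\Lambda$ is excludable. If some block has two strings outside $K$, then this pair meets every $V\setminus F$, so the family of all these languages is excludable. By Lemma \ref{lem:leader}, outside an event of exponentially small probability, one of two cases holds. Either the leader is $\Lambda$ and $\Lambda\subseteq K$, or the leader is not $\Lambda$ and $K$ misses at most one string in each block. In both cases the conditional error is at most $2^{-n}$.

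\textit{No generation in the limit.} Suppose $G$ generates all admissible sets in the limit. We build an enumeration in phases. We maintain a finite set $F\subseteq V$ of strings that have not been listed, with at most one in each block. Initially $F=\emptyset$. In phase $t$, list the $t$-th string of $\Lambda$, and then start listing $V\setminus F$ in increasing order.

If the phase went on forever, we would enumerate the admissible set consisting of $V\setminus F$ and finitely many strings listed earlier. So $G$ outputs an unseen $u\in V\setminus F$ at some time after we have listed all strings of $V\setminus F$ in the blocks that meet $F$. This $u$ lies in a block disjoint from $F$. Add it to $F$ and end the phase.

The final sequence enumerates a superset of $\Lambda$, which is admissible, and never lists a string that was added to $F$. So $G$ errs at the end of every phase, a contradiction.
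\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:separations}(ii)]
Consider the tree of finite sequences $s$ with $s_i\in[i]$ for all $i\le|s|$. A node $s$ has $|s|+1$ children, and each level is finite. Partition $U$ into infinite sets $\Lambda$ and $V_s$, one for each node $s$. Let $\cC$ consist of $\Lambda$ and the languages
\[
P_s=\bigcup_{t\text{ a child of }s}V_t\ \cup\ \Big(\{1,\dots,|s|\}\cap\bigcup_{t\not\preceq s}V_t\Big).
\]

\textit{A consistent algorithm.} If the leader is $\Lambda$, output an unseen string of $\Lambda$. If it is $P_s$, choose a child $t$ of $s$ uniformly and output an unseen string of $V_t$. Fix an admissible $\cD$ with support $K$, and fix $N\in\bN$. Call $\Lambda$ \textit{bad} if $\Lambda\not\subseteq K$. Call $P_s$ bad if more than a $1/N$ fraction of the children $t$ of $s$ have $V_t\not\subseteq K$. No bad language is contained in $K$.

We claim that the family of bad languages is excludable. Suppose first that no node has two children $t$ with $V_t\not\subseteq K$. Then $P_s$ can be bad only if $|s|+1<N$, so there are finitely many bad languages. Otherwise, choose distinct siblings $t,t'$ and strings $u\in V_t\setminus K$ and $u'\in V_{t'}\setminus K$. At most one of $t,t'$ is a prefix of any given $s$. So $\{u,u'\}$ meets every $P_s$ with $|s|\ge\max\{u,u'\}$, and only finitely many bad languages remain. This proves the claim. By Lemma \ref{lem:leader}, the limiting error is at most $1/N$. As $N$ is arbitrary, the algorithm is consistent.

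\textit{Arbitrarily slow rates.} Suppose that some algorithm and some $R(n)\to0$ satisfy $\generr(\cA,\cD,n)\le R(n)$ for every admissible $\cD$ and all large $n$. By Theorem \ref{thm:windows}, there is a $0$-good window assignment $w$. For each infinite branch $x$, the set
\[
K_x=U\setminus\bigcup_{k\ge0}V_{x|k}
\]
contains $\Lambda$, so it is admissible. The branches form a compact metric space, which is covered by the countably many sets $E_{m,T}=\{x: w(K_x)=m,\ K_x\cap[m]=T\}$. By the Baire category theorem, some $E=E_{m,T}$ is dense among the branches through some node $s^0$.

Pick $x\in E$ passing through $s^0$. Choose $k\ge|s^0|$ with $[m]\setminus T\subseteq\bigcup_{i\le k}V_{x|i}$, and let $s=x|k$. The language $P_s$ is disjoint from this union. Hence the admissible set $K=P_s\cup T$ satisfies $K\cap[m]=T$. By density, for each child $t$ of $s$ we can pick $x^t\in E$ passing through $t$.

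Let $n=\max\{m,k,w(K)\}$ and $S=K\cap[n]$. Then $K$ and all the sets $K_{x^t}$ are active at $(S,n)$. Every string of $K\setminus S$ lies in $V_t$ for some child $t$ of $s$, and is therefore missing from $K_{x^t}$. So these $k+2$ active sets have no common string outside $S$. By a union bound, for every distribution $\mu$, one of them, say $K'$, has $\mu(K'\setminus S)\le1-1/(k+2)$. This contradicts $0$-goodness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
A \textit{tree} is a nonempty prefix-closed set $T$ of finite sequences over $\bN$. The trees with an infinite branch form a complete analytic set \citep[Theorem 27.1]{kechris}. In particular, this set is not coanalytic, and its complement is not analytic. Both classes are closed under continuous preimages. It therefore suffices to give two continuous maps from trees to collections with the following properties. Under the first, $0$ is attained at an exponential rate if $T$ has an infinite branch, and no algorithm is consistent otherwise. Under the second, the two cases are exchanged.

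\textit{The first map.} Let $\cF_T$ contain the empty set, and all sets $\{j_0<j_1<\dots<j_t\}$ for which some $s\in T$ of length $t$ satisfies $s_\ell\le j_\ell$ for all $\ell\in[t]$. This family contains all singletons. It is closed under subsets, since deleting elements can only increase the element in each remaining position, and $T$ is prefix-closed. Map $T$ to the collection $\cC_{\cF_T}$ from \eqref{eq:realize}. Whether a given set belongs to $\cF_T$ depends on finitely many nodes, so this map is continuous.

Suppose $T$ has an infinite branch $x$, and let $f(j)=\max\{j,x_1,\dots,x_j\}$. In an $f$-sparse set $\{j_0<\dots<j_t\}$, we have $j_{\ell-1}\ge\ell$, and so $j_\ell>f(j_{\ell-1})\ge x_\ell$. Every $f$-sparse set is thus compatible.

Conversely, suppose that every $f$-sparse set is compatible for some $f$. Take an infinite sequence $j_0<j_1<\cdots$ with $j_{\ell+1}>f(j_\ell)$. The nodes $s\in T$ with $s_\ell\le j_\ell$ for all $\ell\le|s|$ form a finitely branching tree with nodes of every length. By K\"onig's lemma, it has an infinite branch. Theorem \ref{thm:exact} now gives the required properties of the first map.

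\textit{The second map.} Fix an injection $c$ from finite sequences to $\bN$. Fix also a partition of $U$ into infinite sets $\Lambda$ and $V_s$, one for each finite sequence $s$. Define
\[
Q_s=V_s\ \cup\ \Big([c(s)]\cap\bigcup_{t\not\prec s}V_t\Big).
\]
Map $T$ to the collection consisting of $\Lambda$ and the languages $Q_s$ for $s\in T$. To list it, reserve one position for $\Lambda$ and one for each finite sequence $s$. Fill the position of $s$ with $Q_s$ if $s\in T$, and with $\Lambda$ otherwise. This map is continuous.

Suppose $T$ has an infinite branch $x$. The set $K=U\setminus\bigcup_{k\ge0}V_{x|k}$ contains $\Lambda$, so it is admissible. Each $Q_{x|k}$ has finite intersection with $K$. Any finite subset of $U\setminus K$ lies in $\bigcup_{i<k}V_{x|i}$ for some $k$, and is then disjoint from $Q_{x|k}$. By Corollary \ref{cor:negative}, the optimal error is at least $1/2$, so no algorithm is consistent.

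Suppose instead that $T$ has no infinite branch. If the leader is $\Lambda$, output an unseen string of $\Lambda$. If it is $Q_s$, output an unseen string of $V_s$. Fix an admissible $\cD$ with support $K$, and let $Z=\{s\in T:V_s\not\subseteq K\}$. The algorithm can err only if the leader is $Q_s$ with $s\in Z$, or if the leader is $\Lambda$ and $\Lambda\not\subseteq K$. By Lemma \ref{lem:leader}, it suffices to show that $\{Q_s:s\in Z\}$ is excludable for $K$.

We may assume $Z\ne\emptyset$. Since $T$ has no infinite branch, some $t\in Z$ has no proper extension in $Z$. Pick $u\in V_t\setminus K$. Every $s\in Z$ satisfies $t\not\prec s$, so $u\in Q_s$ whenever $c(s)\ge u$. Only finitely many $s\in Z$ have $c(s)<u$, and each of them has $Q_s\not\subseteq K$. The family is therefore excludable, and the algorithm attains $0$ at an exponential rate.
\end{proof}

\end{document}
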